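\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lemma}[tm]{Lemma}
\newtheorem{proposition}[tm]{Proposition}
\newtheorem{corollary}[tm]{Corollary}
\newtheorem{remark}[tm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title[The entropy behind the Kunitomo--Sato likelihood]
{The entropy behind the Kunitomo--Sato likelihood:
a threshold at H\"older exponent $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{SIML method, Fourier estimator, microstructure noise,
Szeg\H{o}'s theorem, specific relative entropy, rough volatility.}

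\begin{abstract}
The Kunitomo--Sato likelihood treats the first $m$ trigonometric
coefficients of the returns as independent Gaussian variables.
We study their true likelihood when the volatility is an arbitrary
positive adapted process with $\alpha$-H\"older paths.
We first prove that Szeg\H{o}'s entropy formula holds if $\alpha>1/4$.
We then show that this exponent is sharp. For a noise-free record the
formula can fail at $\alpha=1/4$, and for $\alpha<1/4$ the worst-case
relative entropy with respect to the Kunitomo--Sato model has exact order
$m^{2-4\alpha}$. Finally, for $n$ noisy observations and $\alpha<1/4$,
the formula holds for all such volatilities if and only if
$\log n=o(m^{2\alpha/(1-2\alpha)})$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Likelihood functions for noisy high-frequency data}
A simple way to estimate the integrated variance of an It\^o process under
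microstructure noise is to expand the observed returns in a trigonometric
basis, keep the first $m$ coefficients, and average their squares.
A cosine basis gives the SIML estimator of N.~Kunitomo and S.~Sato
(see \cite{KSK,ANW0}), and the Fourier basis gives the estimator of
P.~Malliavin and M.~E.~Mancino \cite{MM}.
J.~Akahori, R.~Namba and A.~Watanabe \cite{ANW} showed that both maximize
one kind of criterion, the Kunitomo--Sato (KS) likelihood function, and that
both are spoiled by noise in the initial observation. They proposed a sine
basis as a remedy, and its limit theory has since been given by
R.~Okamoto \cite{Ok}. They closed by calling for an entropy argument behind
the approach.

The KS likelihood pretends that the vector $\z$ of retained coefficients has
i.i.d.\ Gaussian entries. We ask what the \emph{true} likelihood $f(\z)$ is,
and how much entropy separates the two. If the spot variance
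$\Sigma=\sigma^2$ is deterministic, then $\z$ is Gaussian, its covariance is
essentially a Toeplitz matrix with symbol $\Sigma$, and Szeg\H{o}'s theorem
\cite{GS} leads to
\begin{equation}\label{szego}
 -\frac1m\log f(\z)\longrightarrow
 \frac12\int_0^1\log(2\pi\ee\,\Sigma_t)\dd t .
\end{equation}
If the volatility reacts to the price, then $\z$ need not be conditionally
Gaussian or stationary. Neither Szeg\H{o}'s theorem nor the
Shannon--McMillan--Breiman theorem for densities \cite{Ba} applies.

We prove that \eqref{szego} survives every such feedback when the volatility
is H\"older of order $\alpha>1/4$, and that it can fail when $\alpha\le1/4$.
The exponent has the following origin. A trigonometric polynomial of degree
$m$ resolves time only to within $1/m$. Restricted to the future $[t,1]$,
however, it can concentrate within $1/m^2$ of the present time $t$. An
adapted volatility thus has $m^2$ opportunities to influence $\z$. At each
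one it can move by $m^{-2\alpha}$, and the entropy removed is the square of
that amount. The total $m^{2-4\alpha}$ is negligible against $m$ precisely
when $\alpha>1/4$. Noise replaces $m^2$ by $m\min\{m,\log n\}$ in this count.

The closest earlier work concerns the specific relative entropy of
N.~Gantert \cite{Ga}, in which a martingale is sampled at $m$ equidistant
times. Its integral expression is a general lower bound \cite{Ga,Fo,BB}, and
equality holds under regularity assumptions, for example for smooth elliptic
diffusions \cite{BU}. A variant with added noise appears in \cite{Bass}.
In the time domain the chain rule splits the entropy into one-step terms.
No such splitting is available for $\z$, since every entry depends on the
whole path. We know of no previous result on \eqref{szego} under feedback.

Section \ref{sec:results} gives the setting and the results.
Sections \ref{sec:lower} and \ref{sec:upper} bound the true likelihood from
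below and from above. Section \ref{sec:feedback} constructs the
counterexamples, and Section \ref{sec:conc} says what remains undecided.

\section{The KS likelihood and the true likelihood}\label{sec:results}

\subsection{The Problem}
On a filtered probability space satisfying the usual conditions, let
\[
 X_t=X_0+\int_0^t b_s\dd s+\int_0^t\sqrt{\Sigma_s}\dd W_s,\qquad t\in[0,1],
\]
with $W$ a Wiener process and $b,\Sigma$ progressively measurable.
For $0<\alpha\le1$ and $L\ge1$, put
\[
 \cH_{\alpha,L}:=\{a:[0,1]\to[1/L,L]\ :\ |a(t)-a(s)|\le L|t-s|^\alpha\}.
\]
We write $X\in\cC_{\alpha,L}$ if $\Sigma\in\cH_{\alpha,L}$ and $|b|\le L$
almost surely, and $X\in\cC_\alpha$ if this holds with a finite random $L$.
No moment condition, Markov property or Malliavin differentiability is
required in $\cC_\alpha$.

We observe $Y_{k/n}=X_{k/n}+v_k$ for $k=0,\dots,n$. The $v_k$ are i.i.d.\
centered Gaussian variables with fixed variance $\nu>0$, independent of
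$\cF_1$. In particular the initial noise is present. Fix any one of the
three systems of \cite{ANW}:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l|c|c}
 & e_l(x),\ l=1,2,\dots & x_k & w_n^2\\ \hline
\text{SIML} & \sqrt2\cos((l-\frac12)\pi x) & \frac{k-1/2}{n+1/2}
 & \frac{n}{n+1/2}\\
\text{Fourier} & 1,\ \sqrt2\sin2\pi x,\ \sqrt2\cos2\pi x,\
 \sqrt2\sin4\pi x,\dots & \frac{k-1}{n} & 1\\
\text{sine} & \sqrt2\sin(l\pi x) & \frac{k}{n+1} & \frac{n}{n+1}
\end{array}
\]
Let $e=(e_1,\dots,e_m)^\top$, and put $\phi(t):=w_ne(x_k)$ on the $k$-th
\emph{cell} $((k-1)/n,k/n]$. The closure of this cell contains $x_k$.
The retained coefficients are
\[
 \z:=\sum_{k=1}^n\phi(k/n)\,(Y_{k/n}-Y_{(k-1)/n})=\int_0^1\phi\dd X+\zeta,
\]
where $\zeta$ is a centered Gaussian vector with covariance matrix $N$, say.
We also allow $n=\infty$, which stands for the noise-free continuous record:
$\phi=e$, $N=0$ and $1/n=0$.

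Write $\gamma_\Gamma$ for the centered Gaussian density with covariance
$\Gamma$. The KS likelihood is $c\mapsto\gamma_{cI_m}(\z)$. Its maximizer
$V:=|\z|^2/m$ is the corresponding estimator of \cite{ANW}, up to a factor
$1+1/n$ for the sine system.

All limits are taken along a fixed sequence of pairs $(n,m)$ with
$m\to\infty$ and $m^2/n\to0$, which is the usual regime for these
estimators. We always assume that $m$ is large, and we put
\[
 R:=\min\{m,\log n\},\qquad M:=mR .
\]
The letter $C$ denotes constants depending at most on $\alpha,L,\nu$.

\subsection{The true likelihood}
Let $f$ be the density of $\z$, and set
\[
 S(a):=\frac12\int_0^1\log(2\pi\ee\,a(t))\dd t,\qquad
 D:=\log f(\z)+mS(\Sigma).
\]
Then \eqref{szego} says that $D/m\to0$.

\begin{tm}\label{thm1}
Let $X\in\cC_\alpha$. Then $\z$ has a density, and the following hold.
\begin{enumerate}[{\bf (a)}]
\item Suppose that $\alpha>1/4$, or that $\alpha<1/4$ and
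$M^{1-2\alpha}=o(m)$. Then \eqref{szego} holds in probability. It holds in
$L^1$ if $X\in\cC_{\alpha,L}$.
\item If $\alpha<1/4$ and $X\in\cC_{\alpha,L}$, then
$\E|D|\le C(m+M^{1-2\alpha})$ for all large $m$.
\end{enumerate}
\end{tm}

\begin{tm}\label{thm2}
Let $\alpha\le1/4$ and $\limsup M^{1-2\alpha}/m>0$. Then there are $c_*>0$,
$L\ge1$ and a martingale $X\in\cC_{\alpha,L}$, whose volatility is a
functional of the past of $X$, such that
\[
 \Prob\big(D\ge c_*M^{1-2\alpha}\big)\to1
\]
along a subsequence on which $M^{1-2\alpha}/m$ is bounded away from zero.
\end{tm}

Consequently, for $n=\infty$, formula \eqref{szego} holds throughout
$\cC_\alpha$ if and only if $\alpha>1/4$. For noisy data and $\alpha<1/4$,
it holds throughout $\cC_\alpha$ if and only if
\[
 \log n=o\big(m^{2\alpha/(1-2\alpha)}\big).
\]
In particular, it holds for every $\alpha>0$ when $m$ is a power of $n$.

\subsection{The relative entropy with respect to the KS model}
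By the definitions,
\begin{equation}\label{ratio}
 \frac1m\log\frac{f(\z)}{\gamma_{cI_m}(\z)}
 =\frac12\Big(\frac Vc-1-\int_0^1\log\frac{\Sigma_t}{c}\dd t\Big)+\frac Dm .
\end{equation}
Under Theorem \ref{thm1}(a), the maximized KS log-likelihood therefore falls
short of the true one by $\frac m2(\log V-\int_0^1\log\Sigma_t\dd t)+o_P(m)$.
The initial noise, which biases $V$ for the first two systems \cite{ANW},
has no first-order effect on the true likelihood.

Let $H_m(c):=\E\log(f/\gamma_{cI_m})(\z)$ be the relative entropy.

\begin{corollary}\label{cor}
Let $n=\infty$.
\begin{enumerate}[{\bf (a)}]
\item If $\alpha>1/4$ and $X\in\cC_{\alpha,L}$, then
\begin{equation}\label{gantert}
 \frac{H_m(c)}m\to\frac12\,\E\int_0^1
 \Big(\frac{\Sigma_t}c-1-\log\frac{\Sigma_t}c\Big)\dd t .
\end{equation}
\item For some $L$ and some martingale in $\cC_{1/4,L}$, the lower limit of
$H_m(1)/m$ is strictly larger than the right-hand side of \eqref{gantert}
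at $c=1$.
\item If $\alpha<1/4$, then $H_m(1)=O(m^{2-4\alpha})$ on $\cC_{\alpha,L}$.
For some $L$ and some martingale in this class,
$H_m(1)\asymp m^{2-4\alpha}$.
\end{enumerate}
\end{corollary}

\begin{remark}\rm
The limit in \eqref{gantert} is Gantert's functional \cite{Ga}. It is
minimized at $c=\E\int_0^1\Sigma_t\dd t$. In (c) this functional is finite,
while $H_m(1)/m\to\infty$.
\end{remark}

\section{A lower bound for the true likelihood}\label{sec:lower}

This direction is insensitive to $\alpha$. For a continuous $a>0$, put
$G(a):=\int_0^1a\,\phi\phi^\top\dd t$. By discrete orthogonality,
$G(1)=I_m$. Also $|\phi|^2\le2m$.

\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item The probability measures $m^{-1}(\phi(s)\cdot\phi(t))^2\dd s\dd t$
converge weakly to the uniform law on the diagonal of $[0,1]^2$. Their
marginal densities $|\phi|^2/m$ converge to $1$ in $L^1$.
\item $\log\det G(a)\ge\int_0^1|\phi|^2\log a\dd t$.
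\item $N\ge(\nu/n)I_m$ and $\log\det(I_m+LN)=o(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Summing geometric series shows that $|\phi(t)|^2/m\to1$ on $(0,1)$, and
that $\phi(s)\cdot\phi(t)$ stays bounded on compact subsets of $(0,1)^2$
that avoid the diagonal. So every weak limit point has uniform marginals and
is carried by the diagonal.

(ii) If $\xi$ is a unit vector, then $(\xi\cdot\phi)^2$ is a probability
density. Jensen's inequality gives
$\log\xi^\top G(a)\xi\ge\int(\xi\cdot\phi)^2\log a$. Sum over an
orthonormal eigenbasis.

(iii) Let $n<\infty$ and $p_k=\xi\cdot\phi(k/n)$. Summation by parts gives
\begin{equation}\label{noise}
 \xi^\top N\xi=\nu(p_1^2+p_n^2)+\nu\sum_{k=1}^{n-1}(p_{k+1}-p_k)^2 .
\end{equation}
By Cauchy--Schwarz, $p_k^2\le(n/\nu)\,\xi^\top N\xi$ for every $k$.
Averaging over $k$ proves the first claim. Write $N=N'+N''$ according to the
two terms of \eqref{noise}. The matrix $N'$ has rank at most $2$ and trace
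at most $4\nu m$, and $\operatorname{tr}N''\le Cm^3/n$. Hence
\[
 \log\det(I_m+LN)\le2\log(1+4L\nu m)+L\operatorname{tr}N''=o(m).\qedhere
\]
\end{proof}

\begin{lemma}\label{gauss}
Let $X\in\cC_{\alpha,L}$ and $a\in\cH_{\alpha,L}$, and put
$\gamma^a:=\gamma_{G(1/a)^{-1}+N}$. Then
\[
 \E\Big(-\frac1m\log\gamma^a(\z)
 -\frac12\int_0^1\Big\{\log(2\pi a)+\frac\Sigma a\Big\}\dd t\Big)^+\to0 .
\]
\end{lemma}

\begin{proof}
Let $B=G(1/a)$, so that $B\le LI_m$. By Lemma \ref{basic},
\[
 \log\det(B^{-1}+N)\le-\log\det B+\log\det(I_m+LN)
 \le m\int_0^1\log a\dd t+o(m).
\]
Put $|y|_*^2=y^\top(B^{-1}+N)^{-1}y$ and
$Z^0_t=\int_0^t\phi\sqrt\Sigma\dd W$. Bessel's inequality gives
$|\int_0^1\phi b\dd t|\le L$, so
\[
 |\z|_*\le(Z^0_1\cdot BZ^0_1)^{1/2}+L^{3/2}+|\zeta|_* .
\]
Here
$\E|\zeta|_*^2\le\operatorname{tr}\big(LN(I_m+LN)^{-1}\big)
\le\log\det(I_m+LN)=o(m)$. By It\^o's formula,
\[
 Z^0_1\cdot BZ^0_1=\iint(\phi(s)\cdot\phi(t))^2\frac{\Sigma_t}{a(s)}\dd s\dd t
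 +2\int_0^1Z^0_t\cdot B\phi(t)\sqrt{\Sigma_t}\dd W_t .
\]
The last term has second moment at most $4L^2\int|B\phi|^2\le4L^4m$.
By Lemma \ref{basic}(i), the first term divided by $m$ converges boundedly
to $\int\Sigma/a$. Thus $\E(|\z|_*^2/m-\int\Sigma/a)^+\to0$, and the claim
follows.
\end{proof}

We shall use repeatedly that, if $y$ has density $g$ and $g'$ is any
probability density, then $\E(g'/g)(y)\le1$. In particular,
\begin{equation}\label{markov}
 \E\log^+\frac{g'}{g}(y)\le1,\qquad
 \Prob\Big(\log\frac{g'}g(y)>u\Big)\le\ee^{-u}.
\end{equation}

For $\ve>0$, the compact set $\cH_{\alpha,L}$ contains a finite $\ve$-net
$\{a_i\}$ in the supremum norm. Given $X\in\cC_{\alpha,L}$, let $\Omega_i$ be
the event that $i$ is the first index with $\|\Sigma-a_i\|_\infty\le\ve$.

\begin{proposition}\label{lower}
If $X\in\cC_{\alpha,L}$ and $\z$ has a density, then $\E D^-=o(m)$.
\end{proposition}

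\begin{proof}
We have $-\log f\le-\log\gamma^{a_i}+\log^+(\gamma^{a_i}/f)$. On $\Omega_i$
we also have $\frac12\int\{\log(2\pi a_i)+\Sigma/a_i\}\le S(\Sigma)+L\ve$.
Apply Lemma \ref{gauss} and \eqref{markov} to each of the finitely many $i$.
This gives $\limsup\E D^-/m\le L\ve$, and $\ve$ is arbitrary.
\end{proof}

\section{An upper bound for the true likelihood}\label{sec:upper}

\subsection{The Christoffel function of the future}
For $0\le t<s<1$ and $0<x<1$, define
\[
 K_t(s):=\phi(s)^\top\Big(N+\int_t^1\phi\phi^\top\Big)^{-1}\phi(s)
 =\sup_{\xi\ne0}\frac{(\xi\cdot\phi(s))^2}
 {\xi^\top N\xi+\int_t^1(\xi\cdot\phi)^2},
\]
and $K(x):=\int_0^{1-x}K_t(t+x)\dd t>0$. Put $\ell:=R/m$.

\begin{lemma}\label{chris}
For $0<\beta\le1/2$, we have
$K(x)\le C\beta^{-1}M^{1-\beta}(x\wedge\ell)^{-\beta}$.
\end{lemma}

\begin{proof}
For an interval $J=[s_-,s_+]$, write $\|\cdot\|_J$ for the $L^2(J)$ norm, and
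put
\[
 \kappa_{d,J}(s):=\min\Big\{\frac{d^2}{|J|},\
 \frac{d}{\sqrt{(s-s_-)(s_+-s)}}\Big\}.
\]
An algebraic polynomial $P$ of degree at most $d$, where $d\ge1$, satisfies
\begin{equation}\label{classical}
 P(s)^2\le C\kappa_{d,J}(s)\|P\|_J^2\quad(s\in J),\qquad
 \|P'\|_J\le Cd^2|J|^{-1}\|P\|_J .
\end{equation}
The first inequality follows from the bounds $|P_j|\le1$ and
$(1-y^2)^{1/4}|P_j(y)|\le(2/\pi j)^{1/2}$ for the Legendre polynomials on
$[-1,1]$ \cite[Theorem 7.3.3]{Sz}. The second is the $L^2$ Markov inequality
\cite{HST}.

\emph{Step 1.} Let $p=\xi\cdot e$, $|J|\le\min\{2,3\ell\}$ and
$A_J:=\|p\|_J+|\xi|/n$. We claim that
\begin{equation}\label{local}
 p(s)^2\le C\kappa_{R,J}(s)A_J^2\quad(s\in J),\qquad
 \|p'\|_J\le CR^2|J|^{-1}A_J .
\end{equation}

Suppose first that $R=m$. Let $s_0$ be the midpoint of $J$ and put
$y=\sin(\pi(s-s_0)/4)$. The function $p$ is a trigonometric polynomial of
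degree at most $2m$ in $\pi s/2$. Its even and odd parts about $s_0$
therefore have the forms $P(y)$ and $\sqrt{1-y^2}\,\tilde P(y)$, where
$P,\tilde P$ have degree at most $4m$. These parts are orthogonal in
$L^2(J)$. On $J$ we have $y^2\le1/2$ and $1/2\le\mathrm dy/\mathrm ds\le1$.
So \eqref{classical}, applied to $P$ and $\tilde P$, gives \eqref{local}.

Suppose next that $R=\log n$. Let $P$ be the Taylor polynomial of $p$ at
$s_0$ of degree $d=\lceil100R\rceil$. Since
$|p^{(j)}|\le\sqrt{2m}(\pi m)^j|\xi|$, we have on $J$
\[
 |p-P|+|J|\,|p'-P'|\le2\sqrt{2m}\,\frac{(3\pi R)^{d+1}}{d!}|\xi|
 \le\frac{|\xi|}n .
\]
As $\kappa_{R,J}\ge1/2$, \eqref{classical} again gives \eqref{local}.

\emph{Step 2.} There is a constant $C_0\ge1$ such that
\begin{equation}\label{pointwise}
 K_t(s)\le C\kappa_{R,J}(s)\quad\text{if } s\in J\subset[t,1]
 \text{ and } C_0R^2/n\le|J|\le2\ell .
\end{equation}
For $n=\infty$ this is \eqref{local}. Otherwise, enlarge $J$ by $1/n$ on
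each side to obtain $J'$, and put $\bar p=\xi\cdot\phi/w_n$. Arguing cell by
cell, $\|\bar p-p\|_J\le n^{-1}\|p'\|_{J'}$. Also
$\|p\|_{J'\setminus J}^2\le(2/n)\sup_{J'}p^2$. Hence \eqref{local} yields
\[
 A_{J'}\le\|\bar p\|_J+|\xi|/n+CC_0^{-1/2}A_{J'} .
\]
For $C_0$ large the last term is absorbed. If $s$ is in the $k$-th cell,
then $\kappa_{R,J'}(x_k)\le\kappa_{R,J}(s)$, and so
\[
 (\xi\cdot\phi(s))^2\le p(x_k)^2
 \le C\kappa_{R,J}(s)\big(\|\xi\cdot\phi\|_J^2+|\xi|^2/n^2\big).
\]
Now \eqref{pointwise} follows from Lemma \ref{basic}(iii).

\emph{Step 3.} Let $s=t+x$, and suppose that $1-t\ge C_0R^2/n$. Since
$mR/n\to0$, we may apply \eqref{pointwise} to
$J=[t,1]\cap[s-\ell,s+\ell]$. With $x'=x\wedge\ell$ and $u=(1-s)\wedge\ell$,
\[
 \kappa_{R,J}(s)\le\Big(\frac{R^2}{u}\Big)^{1-2\beta}
 \Big(\frac{R}{\sqrt{x'u}}\Big)^{2\beta}
 =R^{2-2\beta}(x')^{-\beta}u^{\beta-1}.
\]
The integral of $u^{\beta-1}$ over $t$ is at most
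$2\beta^{-1}\ell^{\beta-1}$, and $R^2/\ell=M$. These $t$ therefore contribute
no more than the stated bound.

The remaining $t$ occur only if $x<C_0R^2/n$. In that case $x\le1/M\le\ell$,
because $MR^2/n\le(\log n)^3/\sqrt n\to0$. Since $\phi$ is constant on
cells, $K_t(s)\le n$ if $t$ and $s$ lie in different cells, and
$K_t(s)\le(k/n-t)^{-1}$ if both lie in the $k$-th. In the latter case
$k/n-t\ge x$. At most $CR^2$ cells are involved, and $R^2\le M\le n$. So the
contribution is at most
\[
 CR^2\Big(1+\log^+\frac1{nx}\Big)\le CM\Big(1+\log\frac1{Mx}\Big)
 \le C\beta^{-1}M(Mx)^{-\beta}.\qedhere
\]
\end{proof}

The regularity of the volatility will enter only through the integral
\[
 \cI_\ve:=\int_0^1\omega_\ve(x)\sqrt{K(x)}\,\frac{\mathrm dx}x,\qquad
 \omega_\ve(x):=\min\{\ve,Lx^\alpha\}.
\]
Lemma \ref{chris} with small $\beta$ shows that it is finite. With
$\beta=1/2$, the lemma gives $K(x)\le C(m+\sqrt{M/x})\le Cm/\sqrt x$. Hence
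\begin{equation}\label{I1}
 \cI_\ve\le C\sqrt m\int_0^1\omega_\ve(x)x^{-5/4}\dd x\qquad(\alpha>1/4).
\end{equation}
Using $\beta=1/2$ on $[1/M,1]$ and $\beta=\alpha$ on $(0,1/M]$, we get
\begin{equation}\label{I2}
 \cI_\ve\le C\sqrt m\int_0^1\omega_\ve(x)x^{-1}\dd x+CM^{1/2-\alpha}
 \qquad(\alpha<1/4).
\end{equation}
The integrals on the right of \eqref{I1} and \eqref{I2} tend to zero
with $\ve$.

\subsection{An inequality for the R\'enyi entropy}
We interpolate between $\z$ and a Gaussian vector by replacing the
volatility after time $t$ with a forecast. The forecast is deliberately too
low, so that each update releases a little Gaussian smoothing. This
smoothing absorbs the forecast errors to first order.

\begin{proposition}\label{renyi}
Let $a\in\cH_{\alpha,L}$ be deterministic and $0<\ve\le\tau\le1/(6L)$.
Suppose that $|b|\le L$ and $\Sigma=a+\rho$, where $\rho$ is adapted,
$|\rho|\le\ve$ and $|\rho_t-\rho_s|\le2\omega_\ve(|t-s|)$. Then $\z$ has a
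density $f$, and
\begin{equation}\label{renyibound}
 \frac1\tau\log\E\big[f(\z)^\tau\big]\le
 -\frac12\int_0^1|\phi|^2\log(2\pi\ee\,a)\dd t
 +C\tau m+\frac C\tau(1+\cI_\ve^2).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the forecast.} Put
\[
 \eta(x):=\frac{\tau\,\omega_\ve(x)\sqrt{K(x)}}{x\,\cI_\ve},
\]
so that $\int_0^1\eta=\tau$. Let $\rho_r=\rho_0$ for $r<0$. For $t<s$ and
$x=s-t$, define
\[
 \bar\rho_t(s):=\frac1x\int_{t-x}^t\rho_r\dd r,\qquad
 a_t(s):=a(s)+\bar\rho_t(s)-\tau-\int_0^x\eta .
\]
Then $a_t(s)$ is $\cF_t$-measurable, tends to $\Sigma_s-\tau$ as
$t\uparrow s$, and satisfies
\begin{equation}\label{elliptic}
 a_t(s)\ge(1-3L\tau)a(s)\ge\frac1{2L}.
\end{equation}
Moreover $\partial_ta_t(s)=\eta(x)+F_t(s)$, where
\[
 F_t(s)=\frac{\bar\rho_t(s)+\rho_t-2\rho_{t-x}}x,\qquad
 |F_t(s)|\le\frac{4\omega_\ve(x)}x .
\]

\emph{Step 2: the interpolation.} Fix $\iota>0$ and put
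\[
 Z_t:=\int_0^t\phi\dd X,\qquad
 \Gamma_t:=\iota I_m+N+\int_t^1a_t(s)\phi(s)\phi(s)^\top\dd s .
\]
Let $g_t(y):=\gamma_{\Gamma_t}(y-Z_t)$ and $f_t(y):=\E g_t(y)$. Then $f_1$ is
the law of $\z$ convolved with $\gamma_{\iota I_m}$. By Fubini's theorem,
$\Gamma$ is Lipschitz, with
\[
 \dot\Gamma_t=-(\Sigma_t-\tau)\phi(t)\phi(t)^\top
 +\int_t^1\{\eta(s-t)+F_t(s)\}\phi(s)\phi(s)^\top\dd s .
\]
Write $\nabla_s:=\phi(s)\cdot\nabla_y$ and
$\Psi_{t,s}:=\E[F_t(s)\nabla_sg_t]$. It\^o's formula and the heat equation
give
\[
 \partial_tf_t=\nabla_t\Big(\frac\tau2\nabla_tf_t-\E[b_tg_t]\Big)
 +\frac12\int_t^1\nabla_s\big(\eta(s-t)\nabla_sf_t+\Psi_{t,s}\big)\dd s .
\]

For fixed $m$ and $\iota$, the matrices $\Gamma_t$ stay in a compact set of
positive definite matrices, and $Z_t$ has bounded moments of every order.
Hence $f_t>0$, and the expectations of $|g_t|$ and of the absolute values of
its derivatives decay faster than any power of $|y|$, uniformly in $t$.
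A Gaussian density satisfies
\begin{equation}\label{fisher}
 \frac{(\nabla_sg_t)^2}{g_t}
 =\nabla_s^2g_t+\phi(s)^\top\Gamma_t^{-1}\phi(s)\,g_t
 \le\nabla_s^2g_t+2LK_t(s)g_t,
\end{equation}
where the inequality uses \eqref{elliptic}. By Cauchy--Schwarz and the
identity in \eqref{fisher}, the functions $(\nabla_sf_t)^2/f_t$ and
$\Psi_{t,s}^2/f_t$ are integrable. This justifies the integrations by parts
that follow.

\emph{Step 3: the differential inequality.} Let $q=1+\tau$. Integrals
without limits are over $y\in\mathbb R^m$. For almost every $t$,
\begin{align*}
 \frac{\mathrm d}{\mathrm dt}\int f_t^q
 &=-q\tau\int f_t^{q-2}\Big\{\frac\tau2(\nabla_tf_t)^2
   -\E[b_tg_t]\nabla_tf_t\Big\}\\
 &\quad-\frac{q\tau}2\int_t^1\!\mathrm ds\int f_t^{q-2}
   \big\{\eta(s-t)(\nabla_sf_t)^2+\Psi_{t,s}\nabla_sf_t\big\}\\
 &\le L^2\int f_t^q
   +\frac\tau4\int_t^1\frac{\mathrm ds}{\eta(s-t)}\int f_t^{q-2}\Psi_{t,s}^2 .
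\end{align*}
Here we completed the squares and used $|\E[b_tg_t]|\le Lf_t$ and $q\le2$.
Cauchy--Schwarz and \eqref{fisher} give, with $x=s-t$,
\[
 \Psi_{t,s}^2\le\frac{16\,\omega_\ve(x)^2}{x^2}\,
 f_t\big(\nabla_s^2f_t+2LK_t(s)f_t\big).
\]
The second derivative can be discarded, because
\[
 \int f_t^{q-1}\nabla_s^2f_t=-\tau\int f_t^{q-2}(\nabla_sf_t)^2\le0 .
\]
Dividing by $\int f_t^q$ and integrating in $t$, we obtain
\begin{equation}\label{growth}
 \log\frac{\int f_1^q}{\int f_0^q}
 \le L^2+8L\tau\int_0^1\frac{\omega_\ve(x)^2K(x)}{x^2\eta(x)}\dd x
 =L^2+8L\,\cI_\ve^2 .
\end{equation}

\emph{Step 4: the end points.} By Jensen's inequality,
$\int f_0^q\le\E\int\gamma_{\Gamma_0}^q$. A direct computation gives
\[
 \frac1\tau\log\int\gamma_\Gamma^q
 =-\frac12\log\det(2\pi\Gamma)-\frac{m\log q}{2\tau}
 \le-\frac12\log\det(2\pi\ee\,\Gamma)+\frac{\tau m}4 .
\]
By \eqref{elliptic}, $\Gamma_0\ge(1-3L\tau)G(a)$. Together with Lemma
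\ref{basic}(ii) and \eqref{growth}, this bounds $\tau^{-1}\log\int f_1^q$ by
the right-hand side of \eqref{renyibound}, uniformly in $\iota$. Let
$\iota\downarrow0$. By weak compactness in $L^q$, the law of $\z$ has a
density $f$ with the same bound. Finally, $\int f^q=\E[f(\z)^\tau]$.
\end{proof}

\begin{remark}\rm
Freezing a rough coefficient to expose a conditionally Gaussian increment
is the method of Fournier and Printems \cite{FP} for proving that densities
exist; see also \cite{Ro}. What is needed here is the sharp dependence on
the dimension. The effect of the noise in Lemma \ref{chris} is akin to the
effect of regularization on polynomial frames \cite{AS}.
\end{remark}

\subsection{Proof of Theorem \ref{thm1}}
First let $X\in\cC_{\alpha,L}$. Fix $\ve\le\tau\le1/(6L)$, and take the net
$\{a_i\}$ and the events $\Omega_i$ of Section \ref{sec:lower}. Let $X^i$ be
driven by $W$, with drift $b$ and spot variance
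\[
 \Sigma^i:=a_i+\max\{-\ve,\min\{\ve,\Sigma-a_i\}\}.
\]
Build $\z^i$ from $X^i$ and the same noise. By Proposition \ref{renyi},
$\z^i$ has a density $f^i$. By the local property of stochastic integrals,
$\z=\z^i$ almost surely on $\Omega_i$. So $\z$ has a density $f$.

Let $B_i$ be the right-hand side of \eqref{renyibound} for $a=a_i$.
On $\Omega_i$,
\[
 D=\log\frac f{f^i}(\z^i)+\big(\log f^i(\z^i)-B_i\big)+\big(B_i+mS(\Sigma)\big).
\]
The positive parts of the first two terms have expectations at most $1$ and
$1/\tau$, by \eqref{markov} and \eqref{renyibound}. For the third we use
Lemma \ref{basic}(i) and $|S(\Sigma)-S(a_i)|\le L\ve$. The size of the net
does not depend on $m$. Hence, for fixed $\ve$ and $\tau$,
\begin{equation}\label{upper}
 \E D^+\le C\tau m+\frac C\tau\,\cI_\ve^2+o(m).
\end{equation}
Under the assumptions of (a), divide by $m$ and use \eqref{I1} or
\eqref{I2}. Let $m\to\infty$, then $\ve\to0$, then $\tau\to0$. With
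Proposition \ref{lower}, this gives $\E|D|=o(m)$. For (b), take
$\ve=\tau=1/(6L)$ in \eqref{upper} and \eqref{I2}.

Now let $X\in\cC_\alpha$. Stop $\Sigma$ when its H\"older seminorm on
$[0,t]$ first exceeds $L$, truncate it to $[1/L,L]$, and truncate $b$ to
$[-L,L]$. This defines $X^{(L)}\in\cC_{\alpha,L}$. Its coefficients agree
with those of $X$ on an event $\Omega^{(L)}$ whose probability tends to $1$
as $L\to\infty$. On that event $\z=\z^{(L)}$, so $\z$ has a density.
Applying \eqref{markov} in both directions,
\[
 \Prob\big(\Omega^{(L)}\cap\{|\log f(\z)-\log f^{(L)}(\z^{(L)})|>u\}\big)
 \le2\ee^{-u}.
\]
Convergence in probability therefore passes from $X^{(L)}$ to $X$. \qed

\begin{remark}\rm
Without feedback there is no threshold. Suppose that $X\in\cC_\alpha$ and
that $(b,\Sigma)$ is independent of $W$. Given $(b,\Sigma)$, the vector $\z$
has a Gaussian density $g$ with covariance $G(\Sigma)+N$. By \eqref{markov}
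and Lemma \ref{basic},
\[
 \log f(\z)\le\log g(\z)+O_P(1)\le-mS(\Sigma)+o_P(m).
\]
Proposition \ref{lower}, localized as above, gives the reverse inequality.
So \eqref{szego} holds for every $\alpha>0$.
\end{remark}

\section{Loss of entropy caused by feedback}\label{sec:feedback}

In this section $\alpha\le1/4$. We pass to a subsequence on which
\begin{equation}\label{sub}
 M^{1-2\alpha}\ge\lambda m
\end{equation}
for some $\lambda>0$. Then $R^{1-2\alpha}\ge\lambda m^{2\alpha}$. Hence, when
$n<\infty$, both $m$ and $M$ are bounded by a power of $\log n$.

\subsection{Functions concentrated in the immediate future}

\begin{lemma}\label{peak}
For $m$ large and every $t\in[1/2,3/4]$, there is $\xi\in\mathbb R^m$ such
that $\varphi:=\xi\cdot\phi$ satisfies
\begin{enumerate}[(i)]
\item $|\varphi(s)|\le C\sqrt M\,(1+M(s-t))^{-2}$ for $s\in[t,1]$,
\item $\varphi(s)\ge\sqrt M/C$ for $s\in[t,t+1/M]$,
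\item $\xi^\top N\xi\le CM^{-3}$.
\end{enumerate}
\end{lemma}

No bound is asserted on $[0,t)$, where $\varphi$ is allowed to be very large.

\begin{proof}
The function $h(y):=\cos^2y/(1+2y/\pi)^2$ is entire of exponential type $2$.
On the real line it is symmetric about $-\pi/2$ and takes values in $[0,3]$.
It satisfies $h(y)\le(1+2y/\pi)^{-2}$ for $y\ge0$, and $h(y)\ge1-2y$ for
$0\le y\le1/2$.

Let $r=\lfloor R/100\rfloor$, let $T_r$ be the Chebyshev polynomial, and put
\[
 Q(u):=\Big(\frac{1-T_r(u)}{r^2(1-u)}\Big)^2,\qquad\text{so that}\qquad
 Q(\cos\theta)=\Big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\Big)^4 .
\]
This polynomial has degree $2r-2$. On $[0,1]$ we have
$Q(u)\le\min\{1,4r^{-4}(1-u)^{-2}\}$, and $Q(u)\ge(2/\pi)^4$ if
$1-u\le2/r^2$. On $[1,3]$ we have $Q\le(T_r'(3)/r^2)^2\le36^r$.

Put $\Lambda=16m/R$ and $\Phi(x):=h(\Lambda x)\,Q(h(\Lambda x))$. Then
$\Phi$ has exponential type at most $4\Lambda r<m$, and
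$0\le\Phi\le3\cdot36^r$. Since $\Lambda r^2\asymp M$, treating
$\Lambda x\le1$ and $\Lambda x\ge1$ separately gives
\begin{equation}\label{Phi}
 \Phi(x)\le C(1+Mx)^{-2}\qquad(x\ge0).
\end{equation}
For $0\le x\le3/M$ we have $1-h(\Lambda x)\le96/R^2\le1/r^2$, so that
$\Phi(x)\ge1/C$. Finally, $\Phi(x)=\Phi(-x-\pi/\Lambda)$ and
$\pi/\Lambda<1/5$. Therefore $\tilde p(s):=\Phi(s-t+1/n)$ satisfies
\begin{equation}\label{tail}
 \tilde p(s)\le CM^{-2}(1+|s|)^{-2}\qquad(s\notin[1/20,19/20]).
\end{equation}

For the SIML, Fourier and sine systems respectively, let $p(s)$ be the sum
over $j\in\mathbb Z$ of
\[
 (-1)^j\{\tilde p(2j+s)+\tilde p(2j-s)\},\qquad \tilde p(j+s),\qquad
 \tilde p(2j+s)-\tilde p(2j-s).
\]
By the Paley--Wiener theorem, the Fourier transform of $\tilde p$ is
supported in $[-m,m]$. By Poisson summation, $p$ lies in the span of
$e_1,\dots,e_m$. By \eqref{tail}, $p=\tilde p+O(M^{-2})$ on $[0,1]$.

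Choose $\xi$ with $\xi\cdot e=\sqrt M\,p$. If $s$ lies in the $k$-th cell,
then $x_k-t+1/n\in[s-t,s-t+2/n]$. Since $n\ge M$, the bounds on $\Phi$ give
(i) and (ii). For (iii), let $n<\infty$. Bernstein's inequality gives
$\|p'\|_\infty\le Cm\,36^r\le Cm\,n^{1/25}$. By \eqref{noise} and
\eqref{tail},
\[
 \xi^\top N\xi\le CM\big(M^{-4}+m^2n^{-23/25}\big)\le CM^{-3},
\]
because $m$ and $M$ are bounded by a power of $\log n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
We first construct a volatility that is independent of $W$. We then create
the feedback by conditioning.

\emph{Step 1: the construction.} Thin the subsequence to $(n_i,m_i)_{i\ge1}$
with $M_{i+1}\ge2M_i$ and $M_1$ large. Put
\[
 \delta_i:=M_i^{-\alpha},\qquad \mu_i:=\lfloor M_i/4\rfloor,\qquad
 t_{ij}:=\frac12+\frac j{M_i}\quad(0\le j<\mu_i).
\]
Let $\xi_{ij}$ and $\varphi_{ij}$ be given by Lemma \ref{peak} for
$(n_i,m_i)$ and $t=t_{ij}$. Let the phases $\Theta_{ij}$ be i.i.d.\ uniform
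on $\mathbb R/2\pi\mathbb Z$, independent of $W$ and of the noise. With
$\psi(x):=(\min\{x,1-x\})^+$, define
\[
 \Sigma_t:=1-\sum_{i,j}\delta_i\,\psi\big(M_i(t-t_{ij})\big)\cos\Theta_{ij},
 \qquad X_t:=\int_0^t\sqrt{\Sigma_s}\dd W_s .
\]
Here $\cF_t$ is generated by $W$ up to time $t$ and by the $\Theta_{ij}$
with $t_{ij}\le t$. The $i$-th layer of the sum is bounded by
$M_i^{-\alpha}$ and has Lipschitz constant at most $M_i^{1-\alpha}$. Summing
geometric series, $\|\Sigma-1\|_\infty\le CM_1^{-\alpha}\le1/2$, and
$\Sigma\in\cH_{\alpha,L}$ with $L$ depending only on $\alpha$.

\emph{Step 2: the conditioning.} Put
\begin{equation}\label{dither}
 U_{ij}:=\Theta_{ij}-\int_0^{t_{ij}}\varphi_{ij}\dd X\pmod{2\pi}.
\end{equation}
Fix $s\ge0$ and finitely many indices with $t_{ij}>s$. Among them, consider
one with the largest $t_{ij}$. Its phase $\Theta_{ij}$ does not affect
$\Sigma$ up to time $t_{ij}$. This phase is therefore independent of the
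collection formed by $W$, $\cF_s$, the other chosen $U$'s and the integral
in \eqref{dither}. So $U_{ij}$ is uniform and independent of that
collection. By induction, $\{U_{ij}:t_{ij}>s\}$ are i.i.d.\ uniform and
independent of $\cF_s\vee\sigma(W)$. The remaining $U_{ij}$ are
$\cF_s$-measurable.

It follows that the entries of $U=(U_{ij})$ are i.i.d.\ uniform, and that
the increments of $W$ after $s$ are independent of $\cF_s\vee\sigma(U)$.
Let $\Prob^u$ be the regular conditional law given $U=u$. Checking countably
many identities, we see that for almost every $u$, under $\Prob^u$, the
process $W$ is still an $\{\cF_t\}$-Wiener process. The identity
$X=\int\sqrt\Sigma\dd W$ persists, since a subsequence of Riemann sums
converges almost surely. The noise keeps its law and its independence.
Thus $X$ is a martingale in $\cC_{\alpha,L}$ under $\Prob^u$. By
\eqref{dither}, its volatility is now a functional of its own past.

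\emph{Step 3: the trace left in $\z$.} Fix a layer $i$ and drop it from the
notation. For $y\in\mathbb R^m$, put
\[
 \Xi(y,u):=\sum_{j<\mu}\cos(\xi_j\cdot y+u_j).
\]
By \eqref{dither}, the past cancels in each term:
\[
 \xi_j\cdot\z+U_j=\Theta_j+\int_{t_j}^1\varphi_j\dd X+\xi_j\cdot\zeta
 \pmod{2\pi}.
\]
Let $d=\lceil M^{1/4}\rceil$ and
$\chi_j:=\cos\big(\Theta_j+\int_{t_j}^{t_j+d/M}\varphi_j\dd X\big)$.
We compute under the unconditioned law $\Prob$. By Lemma \ref{peak}(i) and
(iii),
\begin{equation}\label{trunc}
 \E\Big|\Xi(\z,U)-\sum_j\chi_j\Big|\le C\mu\,(d^{-3/2}+M^{-3/2})\le CM^{5/8}.
\end{equation}

Given all the phases, the integral in $\chi_j$ is a centered Gaussian
variable with variance $A_j-\delta B_j\cos\Theta_j$. Here $A_j\le C$ does not
involve $\Theta_j$, and by Lemma \ref{peak}(ii),
\[
 B_j=\int_0^1\varphi_j(s)^2\psi(M(s-t_j))\dd s\ge1/C .
\]
For $y\ge0$ we have
$\E[\cos\Theta_j\,\ee^{y\cos\Theta_j}]
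=\E[\cos\Theta_j\sinh(y\cos\Theta_j)]\ge y/2$.
Let $\mathcal G$ be generated by the phases of the other layers. Then
\[
 \E[\chi_j\mid\mathcal G]=\E[\ee^{-A_j/2}\mid\mathcal G]\;
 \E\big[\cos\Theta_j\,\ee^{\delta B_j\cos\Theta_j/2}\big]\ge c_0\delta,
\]
where $c_0>0$ does not depend on $i$ or on the choice of $M_1$.

Given $\mathcal G$, the variable $\chi_j$ depends only on the phases with
indices $j,\dots,j+d-1$ and on the increments of $W$ over $[t_j,t_j+d/M]$.
So $\chi_j$ and $\chi_{j'}$ are conditionally independent when $|j-j'|\ge d$.
The conditional variance of $\sum_j\chi_j$ is therefore at most
$2d\mu\le CM^{5/4}$. Let
\[
 \mathcal A(u):=\{y\in\mathbb R^m:\Xi(y,u)\ge c_0\mu\delta/2\}.
\]
Since $\mu\delta\ge M^{3/4}/5$, \eqref{trunc} and Markov's inequality give
\begin{equation}\label{typical}
 \Prob\big(\z\notin\mathcal A(U)\big)\le CM^{-1/8}.
\end{equation}

\emph{Step 4: the set $\mathcal A(u)$ is small.} For fixed $y$, the terms of
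$\Xi(y,U)$ are independent, centered and bounded by $1$. Let
$\gamma=\gamma_{I_m+N}$. Hoeffding's inequality and Fubini's theorem give
\begin{equation}\label{small}
 \E\int_{\mathcal A(U)}\gamma\le\exp(-c_0^2\mu\delta^2/8)
 \le\exp(-3c_1M^{1-2\alpha}),\qquad c_1:=\frac{c_0^2}{120}.
\end{equation}
The bounds \eqref{typical} are summable over the layers, so
$\Prob^u(\z\in\mathcal A(u))\to1$ for almost every $u$. By \eqref{small} and
the Borel--Cantelli lemma, for almost every $u$ we eventually have
$\int_{\mathcal A(u)}\gamma\le\exp(-2c_1M^{1-2\alpha})$.

Fix a $u$ with these two properties and those of Step 2, and let $f$ be the
density of $\z$ under $\Prob^u$. The part of $\mathcal A(u)$ on which
$f\le\exp(c_1M^{1-2\alpha})\gamma$ has $f$-mass at most
$\exp(-c_1M^{1-2\alpha})$. Hence
\begin{equation}\label{big}
 \Prob^u\Big(\log\frac f\gamma(\z)>c_1M^{1-2\alpha}\Big)\to1 .
\end{equation}
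Lemma \ref{gauss}, applied under $\Prob^u$ with $a\equiv1$, gives
\[
 D\ge\log\frac f\gamma(\z)
 -\frac m2\int_0^1(\Sigma_t-1-\log\Sigma_t)\dd t-o_P(m).
\]
If $M_1$ was chosen large enough, the integral is at most $c_1\lambda/2$.
By \eqref{sub} and \eqref{big}, the theorem holds with $c_*=c_1/2$. \qed

\begin{remark}\rm
The random phases are borrowed from dithered modulo precoding in
information theory; see \cite{ESZ}. That oscillating coefficients can
concentrate the law of a diffusion goes back to Fabes and Kenig \cite{FK},
who obtained singular laws from continuous coefficients. Here every law has
a density, and the concentration appears as the dimension grows.
\end{remark}

\subsection{Proof of Corollary \ref{cor}}
For $n=\infty$ we have $M=m^2$ and $N=0$. The It\^o isometry, Bessel's
inequality and Lemma \ref{basic}(i) give $\E V\to\E\int_0^1\Sigma_t\dd t$.
So (a) and the upper bound in (c) follow from \eqref{ratio} and Theorem
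\ref{thm1}.

For the lower bounds, run the above construction with $\lambda=1$ along all
large powers of two. By \eqref{big} and \eqref{markov},
$H_m(1)\ge c_1m^{2-4\alpha}/2$ for these $m$, from some point on. Relative
entropy does not decrease when coordinates are added. Hence
$H_m(1)\ge c_1m^{2-4\alpha}/8$ for all large $m$, which completes (c).
It also proves (b), since $c_1$ does not depend on $M_1$, whereas the
right-hand side of \eqref{gantert} at $c=1$ tends to zero as
$M_1\to\infty$. \qed

\section{Concluding Remark}\label{sec:conc}
For all three systems, the KS likelihood misses the true one by an explicit
entropy term once the volatility is smoother than $1/4$. Below that
exponent, which is the range reported in the rough volatility literature
\cite{GJR}, it is the microstructure noise that guarantees the same formula
at the bandwidths used in practice. Two points are not settled here. The
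first is the borderline case $\alpha=1/4$ with noise, when $\log n=o(m)$ but
$\log n$ is not $O(m^{1-\kappa})$ for any $\kappa>0$. The second is whether
any standard parametric rough model loses entropy in the noise-free case;
our counterexamples are built for the purpose.

\begin{thebibliography}{99}

\bibitem{AS} B.~Adcock and A.~Shadrin, Fast and stable approximation of
analytic functions from equispaced samples via polynomial frames,
\emph{Constr. Approx.} 57 (2023), 257--294.

\bibitem{ANW0} J.~Akahori, R.~Namba and A.~Watanabe, The SIML method without
microstructure noise, arXiv:2310.02160.

\bibitem{ANW} J.~Akahori, R.~Namba and A.~Watanabe, Volatility estimation
from a view point of entropy, arXiv:2410.15307.

\bibitem{BB} J.~Backhoff and E.~K.~Bellotto, Multidimensional specific
relative entropy between continuous martingales, arXiv:2411.11408.

\bibitem{BU} J.~Backhoff-Veraguas and C.~Unterberger, On the specific
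relative entropy between martingale diffusions on the line,
\emph{Electron. Commun. Probab.} 28 (2023).

\bibitem{Ba} A.~R.~Barron, The strong ergodic theorem for densities:
generalized Shannon--McMillan--Breiman theorem, \emph{Ann. Probab.} 13
(1985), 1292--1303.

\bibitem{Bass} \emph{The Bass martingale as the maximum entropy martingale},
preprint, arXiv:2612.46621.

\bibitem{ESZ} U.~Erez, S.~Shamai and R.~Zamir, Capacity and lattice
strategies for canceling known interference, \emph{IEEE Trans. Inform.
Theory} 51 (2005), 3820--3833.

\bibitem{FK} E.~B.~Fabes and C.~E.~Kenig, Examples of singular parabolic
measures and singular transition probability densities, \emph{Duke Math. J.}
48 (1981), 845--856.

\bibitem{Fo} H.~F\"ollmer, Optimal couplings on Wiener space and an
extension of Talagrand's transport inequality, in \emph{Stochastic Analysis,
Filtering, and Stochastic Optimization}, Springer, 2022.

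\bibitem{FP} N.~Fournier and J.~Printems, Absolute continuity for some
one-dimensional processes, \emph{Bernoulli} 16 (2010), 343--360.

\bibitem{Ga} N.~Gantert, \emph{Einige grosse Abweichungen der Brownschen
Bewegung}, Dissertation, Universit\"at Bonn, 1991.

\bibitem{GJR} J.~Gatheral, T.~Jaisson and M.~Rosenbaum, Volatility is rough,
\emph{Quant. Finance} 18 (2018), 933--949.

\bibitem{GS} U.~Grenander and G.~Szeg\H{o}, \emph{Toeplitz Forms and Their
Applications}, University of California Press, 1958.

\bibitem{HST} E.~Hille, G.~Szeg\H{o} and J.~D.~Tamarkin, On some
generalizations of a theorem of A.~Markoff, \emph{Duke Math. J.} 3 (1937),
729--739.

\bibitem{KSK} N.~Kunitomo, S.~Sato and D.~Kurisu, \emph{Separating
Information Maximum Likelihood Method for High-Frequency Financial Data},
Springer, 2018.

\bibitem{MM} P.~Malliavin and M.~E.~Mancino, Fourier series method for
measurement of multivariate volatilities, \emph{Finance Stoch.} 6 (2002),
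49--61.

\bibitem{Ok} R.~Okamoto, Limit theorems and bias correction for the
initial-noise-adjusted SIML estimator, arXiv:2611.20543.

\bibitem{Ro} M.~Romito, A simple method for the existence of a density for
stochastic evolutions with rough coefficients, \emph{Electron. J. Probab.}
23 (2018).

\bibitem{Sz} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American
Mathematical Society, 1975.

\end{thebibliography}

\end{document}
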